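# Averaging for the Stefan PDE with an Oscillating Boundary and Convergence of Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an averaging theorem for the one-dimensional one-phase Stefan problem whose interface is dithered at fixed amplitude and high frequency $\omega$, in closed loop with a finite-dimensional controller and an input delay. Such a theorem was left open by Galvão, Oliveira and Krstic. The limit is not the expected one: the controller is replaced by its mean, but the dither by its *minimum*. For initial temperatures supported inside the resulting smaller domain, the error is $O(\omega^{-1/2})$ on compact intervals on which the average solution exists. If the dither has one minimum per period, the leading error comes from a universal boundary displacement $-\sqrt2\,\zeta(1/2)\,\omega^{-1/2}$. Linear exponential stability or instability of an average equilibrium passes to the actual system, whereas averaging on the mean domain can predict stability for a loop that is unstable at all high frequencies. For the error system of the extremum seeking loop with a locally quadratic map, we obtain the conjectured locally exponentially stable periodic solution of size $O(1/\omega)$, for every delay.

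## 1. Introduction

Extremum seeking (ES) optimizes an unknown map by adding a periodic dither to its input and demodulating its output. Since [2], its convergence proofs have had two parts. One shows that an average system is stable, and an averaging theorem then transfers this property to the actual system.

This approach was carried to delays in [3] and to several families of partial differential equations (PDEs) in [4], using the infinite-dimensional averaging theory of [5]. Later work treats unbiased seeking through diffusion [6], diffusion systems with boundary costs [7], and beams [8]. In all these problems the spatial domain is fixed.

For the Stefan problem, whose domain moves with the state, stabilization at a known setpoint is well developed [9, 10]. Galvão, Oliveira and Krstic [1] designed an ES loop for it and analyzed an average system posed on the mean domain. They identified the averaging theorem for moving boundaries as an open problem, and stated the convergence of the actual loop conditionally on it [1, Section 6]. The difficulty is that the interface moves at a speed of order $\omega$, so fixing the domain produces coefficients that are unbounded as $\omega\to\infty$.

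We solve this problem for a general class of periodic controllers. Heat diffuses a distance of order $\omega^{-1/2}$ in one period, and whatever has passed the innermost position of the interface is absorbed when the interface returns. The temperature therefore sees the inner envelope of the oscillation, and not its mean.

Theorem 1 proves this for data supported inside the envelope, with no sign or smallness condition. Theorem 2 identifies the leading error when the dither has one minimum per period. Theorem 3 transfers stability and instability, and Corollary 1 shows that the mean domain can give the wrong answer. Theorem 4 proves the estimates conjectured in [1] for the error system considered there.

The closest analytical work we know is that of Allwright [12] on *prescribed* periodic domains. She shows that the principal eigenvalue is nondecreasing in the frequency and is bounded by that of any fixed inscribed domain. Our interface is free and is coupled to a controller. We borrow Friedman's integral equation [13], an integrated temperature as in Schatz [14], and inf-convolution as used for free boundaries by Caffarelli [15]. The constant $\zeta(1/2)$ comes from the Gaussian overshoot formula of Chernoff and Siegmund [16, 17], which also underlies the discrete barrier correction of [18].

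Sections 2 and 3 formulate the problem, and Section 4 collects comparison tools. Averaging is proved in Section 5, stability in Section 6, and convergence of ES in Section 7. Section 8 concludes.

**Norms and Notations:** We write $\Pi=2\pi/\omega$, $\sigma=\omega^{-1/2}$ and $\mathcal P=\partial_t-\partial_{xx}$. A continuous function $W$ is *caloric* if $\mathcal PW=0$ and *subcaloric* if $\mathcal PW\le0$, in the sense of distributions. Temperatures are extended by zero beyond the interface. Constants $C$ may change from line to line and do not depend on $\omega$.

## 2. One-phase Stefan Problem with an Oscillating Interface

With the physical constants normalized to one, we consider

$$u_t=u_{xx},\qquad 0<x<s(t),\tag{1}$$

$$-u_x(0,t)=U(t-D),\qquad u(s(t),t)=0,\tag{2}$$

$$s(t)=\ell(t)+p(\omega t),\qquad \dot\ell(t)=-u_x(s(t),t).\tag{3}$$

Here $U$ is the control and $D\ge0$ is a delay. The dither $p$ is $C^1$ and $2\pi$-periodic. We normalize it by $\min p=0$, so that $\ell$ is the inner envelope of the interface. We fix a sequence of *return times* $t_j=t_0+j\Pi$, $j\in\mathbb Z$, with $p(\omega t_j)=0$.

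These equations have two readings. If the dither is a heat flux delivered at the interface, like the disturbance in [11], then $u$ is the temperature above the melting point. In [1] the dither is instead generated at $x=0$, through a solution $\beta$ of a sideways heat problem along the actual interface. Then $u$ is the temperature above the melting point minus $\beta$, and (1)–(3) is the error system [1, (31)–(34)], for which the open problem is posed. Our results concern (1)–(3). We do not address the construction or approximation of $\beta$.

## 3. Problem Statement

### 3.1. Extremum Seeking Loop

The output is $y=Q(s)$, where $Q\in C^2(\mathbb R)$ is unknown and satisfies

$$Q(s)=y^*+\tfrac H2(s-\Theta^*)^2,\qquad H<0,\tag{4}$$

on a neighborhood of $[\Theta^*-a,\Theta^*+a]$, with $0<a<\Theta^*$. Put

$$p(\tau)=a(1+\sin\tau),\qquad \ell^*=\Theta^*-a,\qquad \vartheta=\ell-\ell^*,$$

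so that $s=\Theta^*+\vartheta+a\sin\omega t$. For $c,k>0$, the controller is

$$\dot U=-cU+ck\,y\left[\frac2a\sin\omega t-\frac8{a^2}\cos2\omega t\left(\int_0^su\,dx+\int_{t-D}^tU\,d\tau\right)\right].\tag{5}$$

This is [1, (43) and (96)], with the sign of the gain chosen to give negative feedback as in [1, (40)].

### 3.2. General Closed Loop

By (1)–(3), the energy

$$z_1=\ell+\int_0^su\,dx+\int_{t-D}^tU\,d\tau\tag{6}$$

satisfies $\dot z_1=U$. We allow any controller

$$\dot z=f(\omega t,z,\ell),\qquad U=\dot z_1,\qquad z\in\mathbb R^n,\tag{7}$$

where $f$ is $C^2$ and $2\pi$-periodic in its first argument. The law (5) is the case $z=(z_1,U)$. We denote the closed loop (1)–(3), (7) by $\Sigma_\omega$.

Initial data consist of $\ell_0$ with $s(0)>0$, a Lipschitz function $u_0$ vanishing on $[s(0),\infty)$, a piecewise continuous past input on $[-D,0]$, and a vector $z(0)$ satisfying (6). The past input determines $z_1$ on $[-D,0]$. Solutions have $s>0$ and continuous $u$. Their derivative $u_x$ is bounded on compact time intervals and is continuous up to the interface for $t>0$. We write $\Omega=\{(x,t):0<x<s(t)\}$.

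Define the potential

$$v(x,t)=\ell(t)+\int_x^\infty u(x',t)\,dx',\qquad x\ge0.$$

Differentiation gives

$$\mathcal Pv=0\ \text{ in }\Omega,\qquad v_x(s,t)=0,\qquad v(0,t)=z_1(t-D),\tag{8}$$

and $v=\ell$ for $x\ge s$. The state is

$$X(t)=\big(v(\cdot,t),\ z(t),\ z_1(t+\cdot)|_{[-D,0]}\big),$$

and $\|X\|$ is the largest of the three supremum norms. In particular, this norm controls $\ell$.

### 3.3. Average System

The *average system* $\bar\Sigma$ is obtained by replacing

$$p\ \text{ by }\ \min p=0,\qquad f\ \text{ by }\ \bar f(z,\ell)=\frac1{2\pi}\int_0^{2\pi}f(\tau,z,\ell)\,d\tau .$$

Its solutions carry a bar. For the ES loop its interface is $\Theta^*+\bar\vartheta-a$, whereas the average system of [1] has interface $\Theta^*+\bar\vartheta$.

## 4. Comparison Tools

We repeatedly use the following maximum principle.

**(MP)** Let $W$ be subcaloric in $\Omega$ and continuous on its closure. Suppose that its upper left $x$-derivative at $x=s(t)$ is nonpositive after the initial time. Then $W$ is bounded above by its maximum over the initial line and $\{x=0\}$.

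Indeed, for $\kappa>0$ the function $W-\kappa x$ cannot have a maximum on the interface after the initial time. Apply the weak maximum principle to it and let $\kappa\to0$.

**Lemma 1.** *The system $\Sigma_\omega$ has a unique maximal solution, which continues as long as $s$, $1/s$, $z$ and $\dot\ell$ stay bounded. If $|u|\le\mu\le1/4$ in a strip $0<s(t)-d\le x\le s(t)$, then*

$$|\dot\ell|\le2\mu\max\{2\omega\|p'\|_\infty,\ 1/d,\ \|u_0'\|_\infty/\mu\}.\tag{9}$$

*For a periodic solution the last entry can be omitted. The same statements hold for $\bar\Sigma$, with $p=0$.*

**Proof.** Local existence follows the argument of [13, Chapter 8]. Let $\mathcal G(x,x',t)$ be the Neumann heat kernel of the half-line, and put $q=\dot\ell$. Green's formula gives

$$u(x,t)=\int\mathcal G(x,x',t)u_0(x')\,dx'+\int_0^t\big[\mathcal G(x,0,t-\tau)U(\tau-D)-\mathcal G(x,s(\tau),t-\tau)q(\tau)\big]d\tau .$$

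By the jump relation, the condition $q=-u_x(s,t)$ becomes

$$q(t)=-2\int\mathcal G_x(s(t),x',t)u_0(x')\,dx'-2\int_0^t\big[\mathcal G_x(s(t),0,t-\tau)U(\tau-D)-\mathcal G_x(s(t),s(\tau),t-\tau)q(\tau)\big]d\tau .$$

Conversely, if $q$ solves this equation, the function defined by Green's formula has zero initial and Neumann data in $\{x>s\}$. It therefore vanishes there, and $u(s,t)=0$.

After an integration by parts, the first term is bounded by $2\|u_0'\|_\infty$. Equations (3) and (7) make $s$, $\dot s$ and $U$ Lipschitz functions of $q\in L^\infty$, and a change $\Delta q$ moves $s(t)$ by at most $t\|\Delta q\|_\infty$. Since $s$ is Lipschitz, the last kernel is $O((t-\tau)^{-1/2})$, and its change is $O((t-\tau)^{-1/2}\|\Delta q\|_\infty)$. Hence, for fixed $\omega$, the right side is a contraction on the ball $\|q\|_\infty\le2\|u_0'\|_\infty+1$ over a short time. That time depends only on bounds for the data. The maximum principle gives

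$$|u_x|\le\max\{\|u_0'\|_\infty,\ \sup|U|,\ \sup|\dot\ell|\},\tag{10}$$

and the continuation statement follows.

To prove (9), work on a compact time interval. Let $\Lambda_0$ be the maximum in (9), and put $\Lambda=\max\{\Lambda_0,\sup|\dot s|\}$. The function $2\mu(1-e^{-\Lambda(s-x)})$ is supercaloric and dominates $|u|$ on the parabolic boundary of the strip. Thus $|\dot\ell|\le2\mu\Lambda\le\Lambda/2$. Consequently $\sup|\dot s|\le\Lambda_0/2+\Lambda/2$, which forces $\Lambda=\Lambda_0$. For a periodic solution, the strong maximum principle gives the comparison from the two sides of the strip alone. ∎

The next lemma is the source of the envelope effect. Its barriers grow beyond the envelope, where they can be reset at every return time.

**Lemma 2.** *There is an absolute constant $K$ with the following property. Let $s$ be any positive Lipschitz curve, and let $r(t)>0$ satisfy $|\dot r|\le M$. Suppose that*

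$$|s(t)-p(\omega t)-r(t)|\le\varepsilon,\qquad K\sigma\le\varepsilon\le\frac1{6M}.$$

*Then there are nonnegative continuous functions $\psi,\Psi$ on $\overline\Omega$ as follows.*

*(a) On a time interval of length at most $d^2$, where $d\ge2\varepsilon$,*

$$\mathcal P\psi\ge\mathbf 1_{\{x>r\}},\qquad \psi_x(s,t)\ge\varepsilon\mathbf 1_{\{s<r\}},\qquad \psi\le(9+4Md)\,d\,\varepsilon .$$

*(b) On any time interval, $\mathcal P\Psi\ge\delta(x-r(t))$, $\Psi_x=0$ for $x<r$, and $\Psi\le6\varepsilon$.*

**Proof.** Put $x'=x-r(t)$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define

$$J(x,t)=(t-t_j)\,\chi(x'/\varepsilon),\qquad t_j\le t<t_{j+1}.$$

At a return time the domain lies in $\{x'\le\varepsilon\}$. Hence $J$ is continuous on $\overline\Omega$, and it vanishes near every point of $\Omega$ with $t=t_j$. With $K^2=16\pi(\|\chi'\|_\infty+\|\chi''\|_\infty)$, differentiation gives

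$$0\le J\le\varepsilon^2/8,\qquad J_x\ge0,\qquad \mathcal PJ\ge\mathbf 1_{\{x'>2\varepsilon\}}-\tfrac18\mathbf 1_{\{\varepsilon<x'<2\varepsilon\}} .$$

For (a), let $\phi(-\infty)=0$ and

$$\phi'(x')=4\varepsilon(1+x'/d)\ \text{ on }[-d,0],\qquad \phi'(x')=4\varepsilon-2x'\ \text{ on }[0,2\varepsilon],$$

with $\phi'=0$ elsewhere. Then $0\le\phi\le4\varepsilon d$, $\phi'\ge2\varepsilon$ on $[-\varepsilon,0]$, and

$$\mathcal P\phi\ge2\cdot\mathbf 1_{\{0<x'<2\varepsilon\}}-4\varepsilon(1/d+M).$$

Measuring $t$ from the start of the interval, take $\psi=J+\phi+4\varepsilon(1/d+M)t$. The boundary inequality holds because $s\ge r-\varepsilon$.

For (b), let $\varphi(+\infty)=0$ and

$$\varphi'(x')=-1-x'/\varepsilon\ \text{ on }(0,2\varepsilon),\qquad \varphi'(x')=3x'/\varepsilon-9\ \text{ on }(2\varepsilon,3\varepsilon),$$

with $\varphi'=0$ elsewhere. Then $0\le\varphi\le11\varepsilon/2$. Since $|\dot r\varphi'|\le1/(2\varepsilon)$,

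$$\mathcal P\varphi\ge\delta(x')+\frac1{2\varepsilon}\mathbf 1_{\{0<x'<2\varepsilon\}}-\frac7{2\varepsilon}\mathbf 1_{\{2\varepsilon<x'<3\varepsilon\}} .$$

Take $\Psi=\varphi+4J/\varepsilon$. ∎

**Lemma 3.** *Let $s\le L$, and let $g$ be continuous on $\overline\Omega$ with $-g_x(0,t)=F_1+F_2$. Suppose that $|F_1|\le B_0$, that $|\int_IF_1|\le B_1$ for every interval $I$, and that $|F_2|\le B_2$. Suppose also that $|g|\le B_3$ initially and on the interface, and that $|\mathcal Pg|\le\mathcal P\Phi$ for a continuous $\Phi\ge0$ with $\Phi_x=0$ near $x=0$. Then*

$$|g|\le\Phi+B_3+LB_2+4\sqrt{B_0B_1}.$$

**Proof.** Let $g^0$ be the half-line solution with zero initial data and flux $F_1$, so that

$$g^0(0,t)=\int_0^t\frac{F_1(\tau)}{\sqrt{\pi(t-\tau)}}\,d\tau.$$

Split the integral at $t-\tau=B_1/B_0$, and apply the second mean value theorem to the distant part. This gives $|g^0|\le2\sqrt{B_0B_1}$ at $x=0$, and hence everywhere. The even extensions of $\pm(g-g^0)-\Phi-B_2(L-x)$ are subcaloric in $\{|x|<s\}$, so the maximum principle concludes the proof. ∎

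## 5. Averaging Analysis

### 5.1. Convergence to the Envelope

**Theorem 1.** *Let $\ell_0>0$ and $u_0=0$ on $[\ell_0,\infty)$. Suppose that the solution of $\bar\Sigma$ with these data exists on $[0,T]$. Then, for $\omega\ge\omega_0$, the solution of $\Sigma_\omega$ with the same data exists on $[0,T]$ and satisfies*

$$\|X(t)-\bar X(t)\|+\|u(t)-\bar u(t)\|_\infty\le C\omega^{-1/2}.\tag{11}$$

*The constants depend only on $f$, $T$, $D$, $\max p$, and a bound $M\ge1$ for $\bar\ell$, $1/\bar\ell$, $|\bar z|$, $|\bar u_x|$ and the past input. In particular, they do not depend on the initial phase.*

The support condition holds automatically if the dither is switched on at its minimum.

**Proof.** Put $e(t)=\sup_{[0,t]}\|X-\bar X\|$, so that $e(0)=0$. We work on the largest interval on which the solution exists and $e<\sigma^{1/2}$.

***Step 1: Potential and controller.*** Let $w=v-\bar v$. Consider an interval $[\tau_1,\tau_2]$ of length at most $d^2\le1$, and put $\varepsilon=e(\tau_2)+K\sigma$. For fixed $d$ and large $\omega$, Lemma 2 applies with $r=\bar\ell$.

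The function $\bar v$ is $C^1$ in $x$ and equals $\bar\ell$ for $x\ge\bar\ell$. Therefore

$$|\mathcal Pw|\le M\mathbf 1_{\{x>\bar\ell\}}\ \text{ in }\Omega,\qquad |w_x(s,t)|=|\bar u(s,t)|\le M\varepsilon\mathbf 1_{\{s<\bar\ell\}} .$$

Applying (MP) to $\pm w-M\psi$ gives

$$|w|\le e(\tau_1)+\sup_{[0,\tau_2]}|z-\bar z|+Cd\varepsilon\qquad\text{in }\Omega.$$

On $x\ge s$, the function $w$ varies by at most $M\varepsilon^2$.

Since $\bar z$ and $\bar\ell$ are Lipschitz, integration by parts gives

$$z(t)-\bar z(t)=\int_0^t\big[f(\omega\tau,z,\ell)-f(\omega\tau,\bar z,\bar\ell)\big]d\tau+O(\sigma^2).\tag{12}$$

Hence $|z-\bar z|\le C(\sigma^2+e(\tau_1)+d^2e(\tau_2))$ up to time $\tau_2$. Combining these bounds,

$$e(\tau_2)\le Ce(\tau_1)+C(d+\varepsilon)\big(e(\tau_2)+\sigma\big),$$

with $C$ independent of $d$. Fix $d$ small and absorb $e(\tau_2)$. After $\lceil T/d^2\rceil$ intervals we obtain $e\le C\sigma$.

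***Step 2: Temperature.*** Now take $\varepsilon=C\sigma$ and $g=u-\bar u$. The derivative $\bar u_x$ jumps by $\dot{\bar\ell}$ at $x=\bar\ell$, so

$$|\mathcal Pg|\le M\delta(x-\bar\ell)\le\mathcal P(M\Psi)\qquad\text{in }\Omega.$$

Moreover $g=0$ initially, and $|g|\le M\varepsilon$ for $x\ge s$.

Let $F(\tau,z,\ell)=\int_0^\tau(f_1-\bar f_1)\,d\tau'$, which is periodic in $\tau$. For $t>0$,

$$U-\bar U=\frac d{dt}\Big[\omega^{-1}F(\omega t,\bar z,\bar\ell)\Big]+O(\sigma),$$

while $U=\bar U$ for $t<0$. Lemma 3, with $B_0=O(1)$, $B_1=O(\sigma^2)$ and $B_2,B_3=O(\sigma)$, gives $|g|\le C\sigma$. Given the bound on $e$, this step does not depend on $T$.

***Step 3: Continuation.*** For $x\ge s-1/(8M)$ we have $|u|\le1/8+C\sigma\le1/4$. By Lemma 1 the solution cannot cease to exist, and by Step 1 the quantity $e$ cannot reach $\sigma^{1/2}$. Thus (11) holds on $[0,T]$. ∎

### 5.2. Leading Error

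Let $\zeta$ be the Riemann zeta function, and put

$$\gamma=-\sqrt2\,\zeta(1/2)=2.065\ldots$$

**Theorem 2.** *In the setting of Theorem 1, suppose that $p$ has exactly one zero per period. Then $\sqrt\omega\,(v-\bar v,\ z-\bar z,\ \ell-\bar\ell)$ converges uniformly, for $0\le t\le T$ and $0\le x\le\bar\ell(t)$, to the solution $(w,\xi,m)$ with zero initial data and history of*

$$\begin{aligned}&w_t=w_{xx},\qquad w(0,t)=\xi_1(t-D),\qquad m(t)=w(\bar\ell(t),t),\\&-w_x(\bar\ell(t),t)=\dot{\bar\ell}(t)\,(m(t)+\gamma),\qquad \dot\xi=\bar f_z(\bar z,\bar\ell)\,\xi+\bar f_\ell(\bar z,\bar\ell)\,m.\end{aligned}\tag{13}$$

*If $\bar\ell$ is not constant, then $m\not\equiv0$, so the rate in (11) is sharp.*

System (13) is the linearization of $\bar\Sigma$ under a displacement of the boundary by $\gamma\omega^{-1/2}$. This displacement depends on neither the amplitude nor the shape of the dither.

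We use the following result [16, 17]. For a random walk with standard normal steps, the expected overshoot at first passage over a level $R>0$ is bounded in $R$ and tends to $-\zeta(1/2)/\sqrt{2\pi}$ as $R\to\infty$. For steps of variance $4\pi$ the limit is therefore $\gamma$.

**Proof.** Denote the scaled differences by $w_\omega,\xi_\omega,m_\omega$, and put $g_\omega=(u-\bar u)/\sigma=-\partial_xw_\omega$. All four are bounded by Theorem 1.

***Step 1: Compactness.*** The functions $w_\omega$ are uniformly Lipschitz in $x$, vanish initially, and are caloric for $x<\bar\ell-C\sigma$. Interior estimates therefore make them equicontinuous on $\{0\le x\le\bar\ell(t)\}$.

At a return time, and at time zero, $u$ vanishes for $x\ge\bar\ell+C\sigma$. During the next period, $|u|$ is subcaloric and is $O(\sigma)$ to the right of this point. Comparison with a complementary error function gives $\int_{\bar\ell}^\infty|u|\,dx=O(\sigma^2)$. Hence

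$$m_\omega(t)=w_\omega(\bar\ell(t),t)+O(\sigma).$$

By (12),

$$\xi_\omega(t)=\int_0^t\big[f_z(\omega\tau,\bar z,\bar\ell)\,\xi_\omega+f_\ell(\omega\tau,\bar z,\bar\ell)\,m_\omega\big]d\tau+O(\sigma).$$

Thus every sequence has a uniformly convergent subsequence. Its limit satisfies (13), except possibly for the condition on $w_x$.

***Step 2: Boundary layer.*** Along such a subsequence, take return times $t^\omega\to t_*\in(0,T)$. Put $q=\dot{\bar\ell}(t_*)$ and

$$h_\omega(x',t')=\sigma^{-1}u\big(\ell(t^\omega)+\sigma x',\ t^\omega+\sigma^2t'\big).$$

The same rescaling of $\bar u$ converges locally uniformly to $q(-x'-m(t_*))_+$, and it differs from $h_\omega$ by at most $C$.

Since $m_\omega$ converges uniformly, the rescaled interface is $\sigma^{-1}p(\omega t^\omega+t')+o(1)$. It tends to $0$ for $t'\in2\pi\mathbb Z$, and to $+\infty$ locally uniformly elsewhere. A subsequence of $h_\omega$ therefore converges, off the slits $\{x'\ge0,\ t'\in2\pi\mathbb Z\}$, to a caloric function $h$ with $|h-q(-x')_+|\le C$. Because $|h_\omega|$ is subcaloric and vanishes on the slits, $h(x',t')\to0$ as $t'\downarrow2\pi j$ for $x'>0$.

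Solving the heat equation over one period gives, for $x'<0$ and $Z\sim N(0,4\pi)$,

$$h(x',2\pi(j+1))=\mathbb E\big[h(x'+Z,2\pi j)\,\mathbf 1_{\{x'+Z<0\}}\big].\tag{14}$$

Let $V(x')$ be $-x'$ plus the expected overshoot over $0$ of the walk with steps $Z$ started at $x'$. Conditioning on the first step shows that $V$ is a stationary solution of (14). The difference $h(\cdot,2\pi j)-qV$ is bounded and solves (14) for all $j\in\mathbb Z$. It vanishes, because the walk leaves $(-\infty,0)$ almost surely. Consequently

$$h(x',t')=q(\gamma-x')+o(1)\qquad\text{as }x'\to-\infty,$$

uniformly in $t'$. Subtracting the limit of $\bar u$, we find for every compact $I\subset(0,T)$ that

$$\lim_{R\to\infty}\ \limsup_{\omega\to\infty}\ \sup_{t\in I}\big|g_\omega(\bar\ell(t)-R\sigma,t)-\dot{\bar\ell}(t)(m(t)+\gamma)\big|=0 .\tag{15}$$

***Step 3: Identification.*** For large $R$, the function $g_\omega$ is bounded and caloric to the left of $x=\bar\ell(t)-R\sigma$. For a suitable $C$, the function

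$$(t-t_*)^2+C\big(1-e^{-(M+1)(\bar\ell(t)-R\sigma-x)}\big)$$

is a supercaloric barrier at the point of this curve with $t=t_*$, uniformly in $\omega$. Together with (15), it shows that $-w_x$ attains the boundary values $\dot{\bar\ell}(m+\gamma)$ continuously for $0<t<T$.

The difference of two solutions of (13) satisfies $|w_x|\le M|w|$ at $x=\bar\ell$. Comparison with multiples of $e^{(M+1)x+(M+1)^2t}$ bounds it by $C\sup|\xi_1|$, and Gronwall's inequality makes it zero. The limit is thus unique, and the whole family converges.

Finally, if $m\equiv0$, then $\xi\equiv0$ and $w\equiv0$, so $\gamma\dot{\bar\ell}\equiv0$. ∎

## 6. Stability Analysis

Suppose that $\bar f(z^*,\ell^*)=0$ and $z_1^*=\ell^*>0$. Then $u=0$, $\ell=\ell^*$, $z=z^*$ is an equilibrium $X^*$ of $\bar\Sigma$. Let $\mathcal N(\delta)$ be the set of states with $\|X-X^*\|\le\delta$ and $\|u\|_\infty\le\delta$.

Put $A=\bar f_z(z^*,\ell^*)$ and $b=\bar f_\ell(z^*,\ell^*)$. The linearization of $\bar\Sigma$ is

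$$\begin{aligned}&w_t=w_{xx}\ \text{ on }(0,\ell^*),\qquad w(0,t)=\xi_1(t-D),\qquad w_x(\ell^*,t)=0,\\&\dot\xi=A\xi+b\,w(\ell^*,t).\end{aligned}\tag{16}$$

With $e_1$ the first coordinate vector, its characteristic function is

$$\Delta(\lambda)=\det\left(\lambda I-A-\frac{e^{-\lambda D}}{\cosh(\ell^*\sqrt\lambda)}\,b\,e_1^{\top}\right).$$

Throughout this section, past inputs are bounded by a fixed constant $B_0$, on which other constants may depend. We enlarge $B_0$ so that it also bounds $|f|$ within unit distance of the equilibrium.

**Theorem 3.**

*(i) Suppose that $\Delta$ has no zero with $\operatorname{Re}\lambda\ge0$. There are $\delta_0,\mu,C,\omega_0>0$ such that, for $\omega\ge\omega_0$, the system $\Sigma_\omega$ has a unique $\Pi$-periodic solution $X^\Pi$ contained in $\mathcal N(\delta_0)$. It satisfies $\|X^\Pi-X^*\|\le C/\omega$. Every solution starting in $\mathcal N(\delta_0)$, at any phase, is global and satisfies*

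$$\|X(t)-X^\Pi(t)\|\le Ce^{-\mu t}\|X(0)-X^\Pi(0)\| .\tag{17}$$

*(ii) Suppose in addition that the average solution in Theorem 1 is global, with $\|\bar X-X^*\|+\|\bar u\|_\infty\to0$. Then, for large $\omega$, estimate (11) holds for all $t\ge0$, and $X-X^\Pi\to0$ exponentially.*

*(iii) Suppose that $\Delta$ has a zero with $\operatorname{Re}\lambda>0$. There is $\delta>0$ such that, for large $\omega$, every solution contained in $\mathcal N(\delta/2)$ is unstable: arbitrarily small smooth perturbations of its data produce solutions that leave $\mathcal N(\delta)$.*

Theorem 1 does not suffice for this, because its error is not proportional to the distance between two solutions. The next lemma provides such an estimate. Let $\mathcal L(t)$ be the solution operator of (16), where $w$ is extended as a constant beyond $\ell^*$ for $t>0$.

**Lemma 4.** *Given $T,\kappa>0$, there are $\delta,\omega_0>0$ with the following property. If $\omega\ge\omega_0$ and two solutions $X,\tilde X$ stay in $\mathcal N(\delta)$ on $[0,T]$, then $Y=X-\tilde X$ satisfies*

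$$\sup_{[0,T]}\|Y\|\le C_T\|Y(0)\|,\qquad \|Y(T)-\mathcal L(T)Y(0)\|\le\kappa\|Y(0)\| .$$

*The constants do not depend on the initial phase.*

**Proof.** Write $w=v-\tilde v$ and $\xi=z-\tilde z$.

***Step 1: Sliding one solution over the other.*** For small $\eta>\sup|\ell-\tilde\ell|$, define

$$W(x,t)=v(x+\eta,t)-\min_{x\le x'\le x+2\eta}\tilde v(x',t),\qquad 0\le x\le s(t)-\eta .$$

Since $|u|,|\tilde u|\le\delta$, we have $|W-w|\le3\delta\eta$. Also, $w$ varies by at most $4\delta\eta$ on $x\ge s-\eta$. We claim that $W$ satisfies the hypotheses of (MP) on its domain.

In that domain $x<\tilde s$, so the minimum may be restricted to $x'\le\tilde s$. Replace $\tilde v$ by $\tilde v+\alpha x'$ with $\alpha>0$. Its derivative at $\tilde s$ is positive, so no minimizer lies at $\tilde s$. The minimum is then locally an infimum of translates of a caloric function, and is therefore supercaloric. Letting $\alpha\to0$ shows that $W$ is subcaloric.

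Near $x=s-\eta$ we have $x+2\eta>\tilde s$. There the minimum equals $\min_{x'\ge x}\tilde v$, which is nondecreasing in $x$. Since $v_x(s,t)=0$, the claim follows.

***Step 2: Lipschitz bound.*** Let $n(t)=\sup_{[0,t]}\|w\|_\infty$. If $n(t)>0$, apply Step 1 on $[0,t]$ with $\eta=2n(t)$, and then exchange the two solutions. By (MP),

$$n(t)\le\max\Big\{\|Y(0)\|,\ \sup_{[0,t]}|\xi|\Big\}+20\,\delta\,n(t).$$

We also have $|\dot\xi|\le C(|\xi|+n)$. For $\delta\le1/40$, Gronwall's inequality gives

$$N:=\sup_{[0,T]}\|Y\|\le C_T\|Y(0)\|.$$

We may assume that $N>0$.

***Step 3: Averaging the difference.*** Put $\eta=2N\le4\delta$, $\varepsilon=5\delta+K\sigma$ and $\rho=\varepsilon^{1/3}$. Let $\hat w$ solve the heat equation on $(0,\ell^*)$ with $\hat w_x(\ell^*,t)=0$ and with the same values as $w$ at $t=0$ and at $x=0$.

Let $w^+$ solve the same problem with continuous initial data lying between $w(\cdot,0)$ and $N$, equal to $w(\cdot,0)$ for $x\le\ell^*-2\rho$ and to $N$ for $x\ge\ell^*-\rho$. For $t>0$, extend both solutions as constants beyond $\ell^*$.

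Reflecting across $\ell^*$ and using the Gaussian bound for the heat kernel gives

$$0\le w^+-\hat w\le CN\rho/\sqrt t .$$

Near $\ell^*$, the reflection of $w^+$ extends calorically to negative times by the constant $N$. Interior estimates therefore give

$$|w^+_t|+|w^+_{xx}|\le M_1:=CN/\rho^2\qquad\text{for }\ell^*-\rho/2\le x\le\ell^*.$$

In particular, $\mathcal Pw^+\ge-M_1\mathbf 1_{\{x>\ell^*\}}$, and $|w_x^+|\le M_1\varepsilon$ on $[\ell^*-\varepsilon,\ell^*]$.

Apply Lemma 2(a) to the curve $s-\eta$, with $r=\ell^*$, $M=1$ and $d=\sqrt T$. By Step 1 and (MP),

$$W\le w^++M_1\psi+3\delta\eta\le w^++CN\rho .$$

On $x\ge s-\eta$, both $w$ and $w^+$ vary by $O(N\rho)$. Exchanging the two solutions, we conclude that

$$\|w(t)-\hat w(t)\|_\infty\le CN\rho/\sqrt t,\qquad0<t\le T.\tag{18}$$

***Step 4: Controller.*** Put $m(t)=\hat w(\ell^*,t)$. Then $|m|\le N$, and $|\dot m|\le CN/t$ by interior estimates. Taylor's formula and (18) give

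$$\dot\xi=f_z(\omega t,z^*,\ell^*)\,\xi+f_\ell(\omega t,z^*,\ell^*)\,m+O(N\rho/\sqrt t).$$

Integrate this identity. The oscillating parts of the coefficients contribute $O(N\sigma)$, by a direct bound on $[0,\sigma]$ and integration by parts on $[\sigma,t]$. Hence

$$\xi(t)=\xi(0)+\int_0^t(A\xi+bm)\,d\tau+O(N\rho).$$

By the maximum principle and Gronwall's inequality, $(\hat w,\xi)$ differs from the solution of (16) by $O(N\rho)$. With (18), this gives

$$\|Y(T)-\mathcal L(T)Y(0)\|\le C\rho\|Y(0)\|.$$

It remains to choose $\delta$ and $\sigma$ small. ∎

**Proof of Theorem 3.**

***Step 1: Linear system.*** For $T>D$, the operator $\mathcal L(T)$ is compact. Indeed, $\xi$ is Lipschitz on $[0,T]$, so the boundary data are Lipschitz on $[D,T]$. The range of $\mathcal L(T)$ consists of states that are constant beyond $\ell^*$, and on these $\mathcal L$ is a strongly continuous semigroup.

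For an eventually compact semigroup, the nonzero spectrum of $\mathcal L(T)$ consists of the numbers $e^{\lambda T}$, where $\lambda$ is an eigenvalue of the generator [19, Sections IV.3 and V.3]. For $\operatorname{Re}\lambda\ge0$, an eigenfunction has the form

$$w(x)=e^{-\lambda D}\xi_1\frac{\cosh((\ell^*-x)\sqrt\lambda)}{\cosh(\ell^*\sqrt\lambda)},$$

and one exists exactly when $\Delta(\lambda)=0$.

Under the hypothesis of (i), we can thus fix $T$ with $\|\mathcal L(T)\|\le1/4$. Take $\delta\le\min\{1/4,\ell^*/2\}$ from Lemma 4 with $\kappa=1/4$. The distance between two solutions staying in $\mathcal N(\delta)$ is halved over each interval of length $T$. Therefore

$$\|X(t)-\tilde X(t)\|\le Ce^{-\mu t}\|X(0)-\tilde X(0)\|.\tag{19}$$

***Step 2: Invariance.*** While a solution is near $X^*$, (MP) bounds $v-\ell^*$ by its initial and boundary values. Moreover $\int f(\omega t,z^*,\ell^*)\,dt=O(1/\omega)$ over any interval. Gronwall's inequality gives $C_1\ge1$ such that

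$$\|X(t)-X^*\|\le C_1\big(\|X(\tau)-X^*\|+1/\omega\big),\qquad\tau\le t\le\tau+T.\tag{20}$$

Lemma 3 with $\Phi=0$ gives, uniformly in time,

$$\|u(t)\|_\infty\le\|u_0\|_\infty+C\sup_{[0,t]}\|X-X^*\|^{1/2}.\tag{21}$$

Let $X(0)\in\mathcal N(\delta_0)$, with $\delta_0$ small and $C_1/\omega\le\delta_0/2$. Suppose that $\|X(iT)-X^*\|\le\delta_0$ for $i\le j$. By (20), (21) and Lemma 1, the solution exists and stays in $\mathcal N(\delta)$ up to time $(j+1)T$. So does the solution started from $X^*$ at time $jT$. Comparing the two gives

$$\|X((j+1)T)-X^*\|\le\tfrac12\|X(jT)-X^*\|+C_1/\omega\le\delta_0.$$

By induction, $X$ is global and stays in $\mathcal N(\delta)$.

***Step 3: Periodic solution.*** Take $X(0)=X^*$. Step 2 gives $\|X-X^*\|\le C/\omega$ and $\|u\|_\infty\le C\sigma$ for all times. Applying (19) to $X$ and $X(\cdot+\Pi)$ shows that $X(j\Pi)$ is a Cauchy sequence.

By (9) and (10), the temperatures are uniformly Lipschitz for fixed $\omega$. By (7), the past inputs converge uniformly. The limit is therefore an admissible datum in $\mathcal N(\delta_0)$. By (19), its solution $X^\Pi$ is the limit of $X(\cdot+j\Pi)$, and so is periodic. Uniqueness and (17) also follow from (19). This proves (i).

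***Step 4: Infinite time interval.*** We use the restarting argument familiar from finite-dimensional averaging [20]. Under the hypothesis of (ii), (9) and (10) provide a single bound $M$ on $[0,\infty)$. Choose $T_0>D$ such that $\bar X(t)\in\mathcal N(\delta_0/2)$ for $t\ge T_0-D$.

Let $X^j$ solve $\Sigma_\omega$ with data $\bar X(T_0+j)$ at time $T_0+j$, and put $X^{-1}=X$. By Theorem 1, $X^j-\bar X=O(\sigma)$ on $[T_0+j,T_0+j+1]$. At time $T_0+j$, the solution $X^{j-1}$ lies in $\mathcal N(\delta_0)$ and differs from $X^j$ by $O(\sigma)$.

Summing (19) over $j$ gives $\|X-\bar X\|\le C\sigma$ for all times. Step 2 in the proof of Theorem 1 then gives the temperature bound. Convergence to $X^\Pi$ follows from (i). This proves (ii).

***Step 5: Instability.*** Put $T=D+1$, and split $Y=Y_u+Y_s$ according to the spectrum of $\mathcal L(T)$ outside and inside the closed unit disc. By compactness, there are $\alpha_u>\alpha_s>1$ and an equivalent norm in which

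$$\|\mathcal L(T)Y_u\|\ge\alpha_u\|Y_u\|,\qquad\|\mathcal L(T)Y_s\|\le\alpha_s\|Y_s\|.$$

Take a nonzero real or imaginary part of an unstable eigenvector. Cut off its component $w$ smoothly near $\ell^*$, so that it vanishes for $x\ge\ell^*-\rho_0$. This changes its image under $\mathcal L(T)$ by $o(1)$ as $\rho_0\to0$. For small $\rho_0$, the resulting vector $Y^0$ therefore has $Y_u^0\ne0$, and it lies in a cone $\|Y_s\|\le R\|Y_u\|$ with $R>0$.

Choose $\kappa$ small in Lemma 4, and take $\delta<\min\{\rho_0,1/4\}$. While two solutions stay in $\mathcal N(\delta)$, this cone is invariant for their difference at the times $jT$, and $\|Y_u\|$ grows by a factor of at least $\alpha_s$ at each step. Small multiples of $Y^0$ are admissible perturbations of the data, since they leave $\ell_0$ unchanged and alter $u_0$ only inside the liquid. The perturbed solutions must leave $\mathcal N(\delta)$. ∎

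We can now show that the mean domain cannot replace the envelope.

**Corollary 1.** *Let $0<a<\Theta^*$, $p=a(1+\sin)$ and $D=0$. There are $\nu,\kappa>0$ for which the controller*

$$\dot U=-\nu^2\Big(\vartheta+\int_0^su\,dx\Big)-\kappa\vartheta$$

*has the following property. If $p$ is replaced by its mean, the equilibrium $(u,\vartheta,U)=0$ is locally exponentially stable. In the actual system, for all large $\omega$, this solution is unstable, as is every solution contained in a fixed neighborhood of it.*

**Proof.** For equilibrium length $L$, the characteristic function is

$$\lambda^2+\nu^2+\kappa/\cosh(L\sqrt\lambda).$$

The actual system has $L=\Theta^*-a$. After shifting $\ell$ and $z_1$ by $a$, the system on the mean domain is an instance of $\Sigma_\omega$ with $p=0$ and $L=\Theta^*$.

The function $1/\cosh(L\sqrt\lambda)$ is bounded on $\operatorname{Re}\lambda\ge0$. For small $\kappa$, the only zeros that can lie there are therefore the two simple zeros near $\pm i\nu$. With $r=L\sqrt{\nu/2}$, their real part is

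$$\frac{\kappa}{2\nu}\,\frac{\sinh r\,\sin r}{|\cosh((1+i)r)|^2}+O(\kappa^2).$$

Choose $\sqrt{\nu/2}=\pi/(\Theta^*-a/2)$. Then $r\in(\pi,2\pi)$ for $L=\Theta^*$, while $r\in(0,\pi)$ for $L=\Theta^*-a$. Apply Theorem 3(i) to the first system and Theorem 3(iii) to the second. ∎

## 7. Asymptotic Convergence to a Neighborhood of the Extremum Point

We return to the ES loop (1)–(5). The following theorem establishes [1, (76), (79) and (81)].

**Theorem 4.** *Fix $c,k>0$, $D\ge0$ and $0<a<\Theta^*$.*

*(i) For large $\omega$, the loop has a $\Pi$-periodic solution that is locally unique and exponentially stable in the sense of Theorem 3(i), with a basin and a rate independent of $\omega$. It satisfies*

$$|\vartheta^\Pi(t)|+|U^\Pi(t)|+\|u^\Pi(t)\|_{H^1}\le C/\omega .\tag{22}$$

*(ii) Suppose that $c\ge4k|H|$. Consider data with $\ell_0>0$, $u_0\ge0$, $u_0=0$ on $[\ell_0,\infty)$, a nonnegative past input, $U(0)=0$ and $z_1(0)\le\Theta^*-a$. Suppose that (4) holds on a neighborhood of $[\ell_0,\Theta^*+a]$. Then, for $\omega$ sufficiently large depending on the data, the solution is global and converges to the periodic one. Moreover, for all $t\ge0$,*

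$$u\ge-C\omega^{-1/2},\qquad s\le\Theta^*+a+C\omega^{-1/2}.$$

*For the solutions starting in the basin of (i), and for those of (ii), $\|u-u^\Pi\|_{H^1}\to0$ exponentially, with a prefactor that may depend on $\omega$, and*

$$\limsup_{t\to\infty}|s-\Theta^*|\le a+\frac C\omega,\qquad\limsup_{t\to\infty}|y-y^*|\le\frac{|H|}2\Big(a+\frac C\omega\Big)^2.\tag{23}$$

**Proof.**

***Step 1: Average closed loop.*** Where (4) applies, the means of $\frac2a\,y\sin\omega t$ and $-\frac8{a^2}\,y\cos2\omega t$ at frozen $\vartheta$ are $H\vartheta$ and $H$. By (6), the average controller is

$$\dot{\bar z}_1=\bar U,\qquad\dot{\bar U}=-c\bar U-ck|H|(\bar z_1-\ell^*).\tag{24}$$

Thus $b=0$ and $\Delta(\lambda)=\lambda^2+c\lambda+ck|H|$, whose zeros have negative real parts. Theorem 3(i) gives the periodic solution, its stability, and the bounds on $\vartheta^\Pi$ and $U^\Pi$.

***Step 2: Temperature on the periodic solution.*** The periodic function $z_1^\Pi$ has derivative $O(1/\omega)$, so it is within $O(\omega^{-2})$ of a constant. Applying the strong maximum principle to the periodic functions $\pm v^\Pi-\kappa x$, and letting $\kappa\downarrow0$, shows that $v^\Pi$ is within $O(\omega^{-2})$ of the same constant.

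The interior gradient estimate gives $u^\Pi(\ell^*/2,t)=O(\omega^{-2})$. The maximum principle for periodic solutions extends this bound to $x\ge\ell^*/2$. The periodic form of (9), with $\mu=C\omega^{-2}$, now gives $\dot\ell^\Pi=O(1/\omega)$.

The periodic caloric function $u_x^\Pi$ is thus $O(1/\omega)$ on both boundaries, and hence everywhere. Since $u^\Pi$ vanishes at the interface, (22) follows.

***Step 3: Large initial data.*** Under the hypotheses of (ii), solve the average system with the controller (24). This controller is overdamped or critically damped and starts at rest. Therefore $\bar U\ge0$, $\bar U\to0$ and $\bar z_1\uparrow\ell^*$.

The maximum principle gives $\bar u\ge0$ and $\dot{\bar\ell}\ge0$. Hence

$$\ell_0\le\bar\ell(t)\le\bar z_1(t-D)\le\ell^*,$$

so (24) is indeed the average controller along this solution.

Let $M$ bound $|u_0'|$ and the input, including its past. Comparison gives $\bar u\le M(\bar\ell-x)$, so $\dot{\bar\ell}\le M$ and the solution is global. Comparison with the heat equation on $(0,\ell^*)$ gives $\|\bar u\|_\infty\to0$, and then $\bar X\to X^*$. Theorem 3(ii) yields the convergence and the two bounds in (ii).

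***Step 4: Convergence in $H^1$ and of the output.*** Fix $\omega$. The functions $\dot s$, $u_x$ and $\dot U$ are bounded for large times. On $0<x'<1$, the function

$$u(s(t)x',t)-s(t)U(t-D)(1-x')$$

has homogeneous boundary conditions. After a change of time, it solves the heat equation with a bounded right side. Reflection and interior estimates bound $u(\cdot,t)$ in $C^{1,1/2}[0,s(t)]$, uniformly for large $t$. The same holds for $u^\Pi$.

Interpolation with the exponential decay of $v-v^\Pi$ gives exponential convergence in $C^1$ on the common interval. The remaining interval has exponentially small length, and the gradients are bounded on it. This proves convergence in $H^1$. Finally, (23) follows from $s-\Theta^*=\vartheta+a\sin\omega t$, (22) and (4). ∎

Step 1 explains why the prediction of [1] is correct although it was derived on the mean domain. The compensator closes the average loop on the energy $z_1$, so its characteristic function does not involve the length of the domain. Corollary 1 shows that controllers without this cancellation can behave differently.

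## 8. Conclusions

The one-phase Stefan problem with a rapidly dithered interface admits an averaging theory, in which the inner envelope takes the place of the mean interface. For data supported inside the envelope, the error is $O(\omega^{-1/2})$, and its leading term is universal for dithers with one minimum per period. Linear exponential stability and instability both pass to the actual closed loop. This settles the problem raised in [1] for the error system of that paper, including input delays. The estimates are for fixed dither amplitude in one space dimension. Higher dimensions, and approximate generation of the dither from the fixed boundary, are not covered.
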